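# Worst-Case Optimal Transmission Policies for Energy Harvesting Nodes with Partial Information of Time-Varying Energy Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract**—A node powered by harvested energy must choose its transmit power before knowing when, and by how much, it will be recharged. The optimal power profile is known for a single interval between arrivals, and worst-case optimal policies are known for slotted systems with independent, identically distributed (i.i.d.) amounts. In this paper the intervals are i.i.d. with any distribution of finite mean. The amounts are bounded, and only time-varying lower bounds on their conditional means are known. We first obtain the policy that maximizes the worst-case expected throughput over any number of intervals. We then compare it with the best operation of a system that receives exactly the prescribed means. For a finite battery that starts at least one third full, the loss is at most 4.807… dB in signal-to-noise ratio, hence at most 0.798… bit per channel use. Both constants are best possible for every interval distribution. A bound for unlimited batteries is also given. Finally, for a finite battery, constant means and intervals no more variable than exponential ones, the guaranteed long-term fraction of the Gaussian channel capacity is shown to be exactly 0.6618….

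## I. INTRODUCTION

Energy harvesting can keep a wireless device running far longer than a single battery charge would allow, provided that the transmit power is adapted to an irregular supply. Offline policies assume that all arrivals are known in advance and are well understood [1], [2]. Online policies use only the past and a statistical model. With a complete model they can be computed by dynamic programming [2] or, for compound Poisson arrivals, from a differential equation [3].

Zanella, Bazzi, Masini and Pasolini [4] considered a node that knows only the distribution \(F\) of the time between arrivals (the epoch). Their main result [4, Th. 2] is that the expected information sent in one epoch is maximized by

\[
p(t)=\left(\frac{1-F(t)}{\lambda}-1\right)^+ \tag{1}
\]

where the constant \(\lambda\) makes the integral of \(p\) equal to the stored energy. This policy is only locally optimal, since it attaches no value to the energy left for later epochs.

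Global guarantees were later obtained for slotted systems with a finite battery and i.i.d. amounts of known mean. Shaviv and Özgür [5] showed that spending a fixed fraction of the charge comes within 0.72 bit, and within a factor 1/2, of the additive white Gaussian noise (AWGN) capacity at the mean harvested power. Other utilities are treated in [6], and block i.i.d. amounts with a known distribution in [7].

For the slotted i.i.d. model, Yang and Chen [8] found the policy with the best worst-case throughput and raised the factor to \(1-\exp(-1)\approx0.6321\). A factor of about 0.6530 is obtained for linear policies in [9], subject to numerically verified conjectures. Related policies for fading channels are proposed in [10].

The guarantees in [5]–[9] require regular arrival instants and time-invariant statistics, whereas [4] allows random instants but covers one epoch. Our aim is to remove these restrictions together. We keep the arbitrary epoch distribution of [4] and assume that the amounts are bounded, with known lower bounds \(\mu_j\) on their conditional means. The bounds may vary arbitrarily with \(j\), and may be zero.

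Theorem 1 gives the worst-case optimal policy over \(n\) epochs, with (1) as the case \(n=1\). Theorems 2 and 3 are the main results. For a finite battery that starts at least one third full, they show that the largest possible loss with respect to a system fed with the \(\mu_j\) is exactly 4.807… dB, or 0.798… bit per channel use, whatever \(F\) is. Thus a constant gap survives time-varying statistics, but the value 0.72 does not. Corollary 3 replaces the factors of [8], [9] by the exact value 0.6618…, for a class of epoch distributions that includes their slotted model.

Two ingredients are borrowed. The extremal role of two-point amounts is the Edmundson–Madansky bound [11], used for energy harvesting in [5], [8]. Benchmarks that replace a random supply by its mean are also standard (see [5], [12]).

In what follows, \(\mathbb E\{\cdot\}\) is the expectation, \(\mathbf 1(\cdot)\) is the indicator function, and \((x)^+=\max\{x,0\}\). Integrals without limits are over \([0,\infty)\).

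## II. SYSTEM MODEL

Powers and energies are normalized to the noise power. The epoch durations \(\boldsymbol\ell=(\ell_1,\ldots,\ell_n)\) are positive and i.i.d., with distribution function \(F\), survival function \(S=1-F\) and mean \(\eta<\infty\). No density is required, so slotted systems are included.

At \(\tau_j=\ell_1+\cdots+\ell_j\) the node harvests an amount \(Y_j\in[0,A]\), where \(0<A<\infty\). The battery capacity is \(B\in[A,\infty]\). When \(B\) is finite, arbitrary amounts are covered by clipping them at \(B\) and taking \(A=B\).

Let \(H_j=(\ell_1,Y_1,\ldots,\ell_{j-1},Y_{j-1})\) be the history at the start of epoch \(j\). Given numbers \(\mu_j\in[0,A]\), we call the amounts *admissible* if, for all \(j\), \(\ell_j\) is independent of \(H_j\) and

\[
\mathbb E\{Y_j\mid H_j,\ell_j\}\ge\mu_j. \tag{2}
\]

The amounts need not be independent. The *two-point amounts* are the admissible amounts that are independent of each other and of \(\boldsymbol\ell\), with \(Y_j=A\) with probability \(q_j\triangleq\mu_j/A\) and \(Y_j=0\) otherwise.

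Let \(e_j\) be the charge at the start of epoch \(j\), where \(e_1\in(0,B]\) is finite and given. A policy selects, as a measurable function of \(H_j\), a profile \(p_j(t)\ge0\) with \(\int p_j\le e_j\). Here \(t\) is measured from the start of the epoch, and the profile is followed until the next arrival. Hence

\[
x_j=e_j-\int_0^{\ell_j}p_j(t)\,dt,\qquad e_{j+1}=\min\{x_j+Y_j,B\}. \tag{3}
\]

On the AWGN channel, the expected number of bits sent is \(1/(2\ln2)\) times

\[
G(p,Y)=\mathbb E\Big\{\sum_{j=1}^n\int_0^{\ell_j}\ln(1+p_j(t))\,dt\Big\}. \tag{4}
\]

Rates per channel use are obtained by dividing by the expected duration \(n\eta\).

## III. TRANSMIT POWER OPTIMIZATION

We seek the policy that maximizes \(\inf_Y G(p,Y)\), the infimum being over all admissible amounts. We first solve this problem and then determine how much is lost because the amounts are uncertain.

### A. Worst-case optimization

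Set \(V_{n+1}=0\) and, for \(j=n,\ldots,1\),

\[
U_j(x)=(1-q_j)V_{j+1}(x)+q_jV_{j+1}(\min\{x+A,B\}), \tag{5}
\]

\[
V_j(e)=\sup_{p\ge0,\ \int p\le e}\left[\int S\ln(1+p)\,dt+\mathbb E\Big\{U_j\Big(e-\int_0^{\ell}p\,dt\Big)\Big\}\right] \tag{6}
\]

where \(\ell\) has distribution \(F\). Profiles are set to zero where \(S=0\).

**Theorem 1:** Problem (6) has a maximizer \(p_j^*(\cdot\,;e)\), unique up to null sets. The policy \(p^*\) that uses \(p_j^*(\cdot\,;e_j)\) in epoch \(j\) satisfies

\[
\inf_YG(p^*,Y)=\sup_p\inf_YG(p,Y)=V_1(e_1),
\]

and no policy exceeds \(V_1(e_1)\) under the two-point amounts. For \(e>0\) and almost every \(t\) with \(S(t)>0\),

\[
p_j^*(t;e)=\left(\frac{S(t)}{\lambda(t)}-1\right)^+,\qquad \lambda(t)=\nu+\mathbb E\{g(\ell)\mathbf 1(\ell>t)\}. \tag{7}
\]

Here \(\nu\ge0\) is a constant and, almost surely, \(g(\ell)\ge0\) is a supergradient of \(U_j\) at the residual energy \(e-\int_0^\ell p_j^*\).

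**Proof:** *Regularity.* We show by backward induction that \(V_j\) is concave, non-decreasing and 1-Lipschitz. If \(V_{j+1}\) has these properties, so does \(U_j\). The objective \(\Phi(p,e)\) of (6) is then jointly concave, so \(V_j\) is concave and non-decreasing. Since \(\int S\ln(1+p)\le\mathbb E\{\int_0^\ell p\}\), we have \(V_j(e)\le U_j(0)+e=V_j(0)+e\). By concavity, all slopes are at most one.

*Existence.* Take feasible pairs \((p,e)\) and \((p',e')\), and put \(r=\ln(1+p)\), \(r'=\ln(1+p')\). Evaluating \(\Phi\) at their midpoint gives

\[
\int S\,\ln\cosh\frac{r-r'}2\,dt\le V_j\Big(\frac{e+e'}2\Big)-\frac{\Phi(p,e)+\Phi(p',e')}2. \tag{8}
\]

By Jensen's inequality, the left side is at least \(\eta\ln\cosh\big(\int S|r-r'|/(2\eta)\big)\). Along a maximizing sequence, \(r\) therefore converges in \(L^1(S\,dt)\), and a subsequence converges almost everywhere.

By Fatou's lemma, the energy spent by the limit profile up to any time is at most the lower limit of that spent along the subsequence. The limit is thus feasible, and it is optimal because \(U_j\) is continuous and non-decreasing. Inequality (8) also shows that the optimal \(r\) is unique and depends continuously on \(e\) in \(L^1(S\,dt)\). It therefore has a version that is jointly measurable in \((t,e)\).

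*Optimality.* The function \(y\mapsto V_{j+1}(\min\{x_j+y,B\})\) lies above its chord on \([0,A]\), and the chord has non-negative slope. By (2),

\[
\mathbb E\{V_{j+1}(e_{j+1})\mid H_j,\ell_j\}\ge U_j(x_j),
\]

with equality for the two-point amounts. Consequently,

\[
\mathbb E\Big\{\int_0^{\ell_j}\ln(1+p_j)\,dt+V_{j+1}(e_{j+1})-V_j(e_j)\Big\}
\]

is non-negative for \(p^*\) under all admissible amounts, and non-positive for every policy under the two-point amounts. Summing over \(j\) proves both optimality claims.

*Shape.* Extend \(U_j\) to a concave, non-decreasing, 1-Lipschitz function on \(\mathbb R\). For \(h\in L^1(F)\) and \(e'\ge0\), let \(\Pi(h,e')\) be the value of (6) when \(h(\ell)\) is added to the argument of \(U_j\) and the constraint becomes \(\int p\le e'\). The function \(\Pi\) is concave, non-decreasing and continuous at \((0,e)\). A concave function on a normed space has a supergradient wherever it is finite and continuous [13, Ch. I]. Let \((g,\nu)\in L^\infty(F)\times\mathbb R\) be one at \((0,e)\). Both components are non-negative.

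Given an integrable \(p\ge0\) and \(z\in L^1(F)\), choose \(h(u)=z(u)-e+\int_0^up\) and \(e'=\int p\). The supergradient inequality becomes

\[
\int[S\ln(1+p)-\lambda p]\,dt+\mathbb E\{U_j(z(\ell))-g(\ell)z(\ell)\}\le V_j(e)-e\lambda(0).
\]

For \(p=p_j^*\) and \(z(u)=e-\int_0^up_j^*\), the left side equals the right side plus \(\nu(e-\int p_j^*)\ge0\). This pair therefore maximizes the left side. Pointwise maximization in \(p\) gives (7), and pointwise maximization in \(z\) gives the property of \(g\). \(\square\)

If \(j=n\), or if \(\mu_j=A=B\), then \(U_j\) is constant and (6) is the problem solved by (1). In general, the constant \(\lambda\) of (1) becomes a function of time that accounts for the future value of the residual energy.

### B. Exact loss with respect to the mean system

The *mean system* has the same epochs, battery and initial charge, but receives \(Y_j=\mu_j\). Its quantities are marked with a bar. Define

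\[
\bar G(s)=\sup_{\bar p}\ \mathbb E\Big\{\sum_{j=1}^n\int_0^{\ell_j}\ln(1+s\bar p_j(t))\,dt\Big\},
\]

its optimal performance when the signal-to-noise ratio (SNR) is multiplied by \(s\).

The value \(\bar G(1)\) takes the place of the AWGN capacity in [5], [8]. Suppose that the amounts are independent of \(\boldsymbol\ell\) and have means \(\mu_j\). Then no policy exceeds \(\bar G(1)\), even if it is told all the amounts in advance. To see this, let \(\bar p_j\) be the average of \(p_j\) over the amounts. By concavity of the minimum in (3) and induction, \(\bar e_j\ge\mathbb E\{e_j\mid\boldsymbol\ell\}\). Thus \(\bar p\) is feasible for the mean system, and by Jensen's inequality it performs at least as well as \(p\).

The function \(\varphi(y)=\ln y+1/y\) decreases from \(+\infty\) on \((0,1]\) and increases on \([1,\infty)\). Hence there is a unique \(a\in(0,1)\) with \(\varphi(a)=\varphi(1+a)\). Numerically \(a\approx0.6508\), and we set

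\[
\Gamma\triangleq\varphi(a)\approx1.1070,\qquad s^*\triangleq\exp(-\Gamma)\approx0.3305. \tag{9}
\]

The factor \(s^*\) corresponds to 4.807… dB, and \(\Gamma/(2\ln2)=0.798\ldots\) bit.

Given any policy \(\bar p\) of the mean system and an offset \(d>0\), the node can simulate the mean system and transmit

\[
p_j(t)=\rho_j\,\bar p_j(t),\qquad \rho_j\triangleq\frac{e_j}{\bar e_j+d}. \tag{10}
\]

This policy is causal, and it is feasible because \(\int\bar p_j\le\bar e_j\). Like the policy of [5], it is linear in the stored energy.

**Theorem 2:** Choose \(s\) and \(d\) as follows.

(i) If \(B<\infty\) and \(e_1\ge B/3\), let \(s=s^*\) and \(d=aB\).

(ii) If \(B=\infty\), let \(s\in(0,1)\) solve \(s=m\ln(1+1/m)\) with \(m=(1-s)e_1/A\), and let \(d=(1-s)e_1/s\). This solution satisfies \(s\ge1-\sqrt{A/(2e_1)}\).

In both cases, for all admissible amounts and all \(j\) and \(t\), policy (10) satisfies

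\[
\mathbb E\{\ln(1+p_j(t))\mid\boldsymbol\ell\}\ge\ln(1+s\bar p_j(t)). \tag{11}
\]

Consequently, for every \(F\), \(n\) and \(\{\mu_j\}\),

\[
V_1(e_1)\ge\bar G(s)\ge\bar G(1)-n\eta\ln(1/s). \tag{12}
\]

**Proof:** The function \(m\ln(1+1/m)\) is increasing and vanishes as \(m\to0\), so the equation in (ii) has a unique solution. The bound on \(s\) follows from \(m\ln(1+1/m)\ge1-1/(2m)\).

We prove by induction that

\[
\mathbb E\{\ln\rho_j\mid\boldsymbol\ell\}\ge\ln s. \tag{13}
\]

In case (i), \(\rho_1\ge1/(1+3a)>0.338>s^*\). In case (ii), \(\rho_1=s\).

From (3) and (10),

\[
x_j=\rho_j(\bar x_j+d).
\]

In particular \(e_{j+1}\ge x_j\ge e_jd/(\bar e_j+d)\), so for each \(j\) all the logarithms below are bounded. Assume (13) and put \(\xi=s(\bar x_j+d)\), which depends only on \(\boldsymbol\ell\). Then

\[
\mathbb E\{\ln x_j\mid\boldsymbol\ell\}\ge\ln\xi. \tag{14}
\]

The epochs after \(\tau_j\) are independent of \(H_{j+1}\). Therefore (2) remains valid when conditioning on \((\boldsymbol\ell,Y_1,\ldots,Y_{j-1})\), and this vector determines \(x_j\).

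In case (i), the chord of the concave function \(y\mapsto\ln\min\{x_j+y,B\}\) on \([0,B]\) gives \(\ln e_{j+1}\ge\ln x_j+(Y_j/B)\ln(B/x_j)\). Using (2), then (14), and then \(v\ge\ln(1+v)\), we obtain

\[
\mathbb E\{\ln e_{j+1}\mid\boldsymbol\ell\}\ge\ln\xi+\frac{\mu_j}B\ln\frac B\xi\ge\ln\Big(\xi+\mu_j\frac\xi B\ln\frac B\xi\Big). \tag{15}
\]

Now \(\xi=sBy\) for some \(y\in[a,1+a]\), and \(\varphi\le\Gamma\) on this interval. Hence

\[
\frac\xi B\ln\frac B\xi=sy(\Gamma-\ln y)\ge s.
\]

In case (ii), the chord on \([0,A]\) and (2) bound the conditional mean of \(\ln e_{j+1}\) from below by that of \((1-q_j)\ln x_j+q_j\ln(x_j+A)\). This is a convex increasing function of \(\ln x_j\). By Jensen's inequality and (14),

\[
\mathbb E\{\ln e_{j+1}\mid\boldsymbol\ell\}\ge\ln\xi+q_j\ln\Big(1+\frac A\xi\Big)\ge\ln\Big(\xi+\mu_j\frac\xi A\ln\Big(1+\frac A\xi\Big)\Big). \tag{16}
\]

Since \(\xi/A\ge sd/A=m\), the coefficient of \(\mu_j\) is again at least \(s\).

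In both cases,

\[
\mathbb E\{\ln e_{j+1}\mid\boldsymbol\ell\}\ge\ln\big(s(\bar x_j+\mu_j+d)\big)\ge\ln\big(s(\bar e_{j+1}+d)\big),
\]

which is (13) for \(j+1\).

Finally, \(\ln(1+\rho\bar p_j(t))\) is convex and non-decreasing in \(\ln\rho\), so (13) implies (11). Integrating (11) and applying Theorem 1 gives the first inequality in (12). The second follows from \(\ln(1+sp)\ge\ln(1+p)+\ln s\). \(\square\)

We do not claim that the factor in (ii) is optimal. The factor in (i) cannot be improved by any policy, for any epoch distribution.

**Theorem 3:** For every \(F\) with finite mean and every \(\epsilon>0\), there are \(n\), a finite \(B=A=e_1\) and a sequence \(\{\mu_j\}\) such that

\[
V_1(B)\le\bar G(1)-(\Gamma-\epsilon)n\eta.
\]

Hence, in Theorem 2(i), neither lower bound in (12) holds in general for any \(s>s^*\).

**Proof:** We may assume \(\epsilon<\Gamma\). We build a slotted example with purely logarithmic reward, pass to the reward \(\ln(1+p)\), and then reproduce the slots with random epochs.

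*Step 1: a slotted example.* Fix \(q\in(0,1-a)\) and an integer \(K\ge1\). Consider slots \(k=-K,\ldots,K\) and a unit battery that starts full. Between consecutive slots it is refilled with probability \(q\), independently, and otherwise it receives nothing. An *allocation* spends \(u_k\ge0\) in slot \(k\), as a function of the earlier refills, and spends at most 1 in any run of slots not separated by a refill.

For \(k\in\mathbb Z\), define

\[
(b_k,\delta_k)=\begin{cases}(1,q)&k<0\\(1,1)&k=0\\(q,q)&k>0.\end{cases}
\]

Then \(\delta_k\le b_k\le1\) and \(b_{k+1}=b_k-\delta_k+q\). These are the charge and the consumption of a mean system that stays full, empties its battery in slot 0, and then spends what it receives.

Put \(\kappa_k=\delta_k/(b_k+a)\in(0,1)\), and define \(M_k\) by

\[
M_0=1,\qquad(1-q)M_{k+1}=(1-\kappa_k)M_k.
\]

For \(k<0\) we have \(\kappa_k=q/(1+a)<q\), and for \(k>0\) we have \(\kappa_k=q/(q+a)>q\). Thus \(M_k\) decays geometrically in both directions. Give slot \(k\) the duration \(T_k=\kappa_kM_k\) for \(k<K\), let \(T_K=M_K\), and write \(T=\sum_{k=-K}^KT_k\).

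Consider an allocation with all \(u_k>0\). Let \(X_k\) be the charge at the start of slot \(k\), and write \(u_k=f_kX_k\), so that \(0<f_k<1\) for \(k<K\). Since \(\mathbb E\{\ln X_{k+1}\}=(1-q)\mathbb E\{\ln((1-f_k)X_k)\}\), for \(k<K\) we have

\[
\begin{aligned}
T_k\mathbb E\{\ln u_k\}&+M_{k+1}\mathbb E\{\ln X_{k+1}\}-M_k\mathbb E\{\ln X_k\}\\
&=M_k\mathbb E\{\kappa_k\ln f_k+(1-\kappa_k)\ln(1-f_k)\}.
\end{aligned}
\]

Summing over \(k\), with \(X_{-K}=1\), gives

\[
\sum_kT_k\mathbb E\{\ln u_k\}=\sum_{k<K}M_k\mathbb E\{\kappa_k\ln f_k+(1-\kappa_k)\ln(1-f_k)\}+M_K\mathbb E\{\ln f_K\}.
\]

This is maximized by \(f_k=\kappa_k\) for \(k<K\) and \(f_K=1\).

For the maximizing allocation, let \(z_k=\mathbb E\{\ln(X_k/(b_k+a))\}\), which equals \(\mathbb E\{\ln(u_k/\delta_k)\}\) for \(k<K\). Then \(z_{-K}<0\) and

\[
z_{k+1}=(1-q)z_k-q\,\varphi_q(b_k-\delta_k+a),\qquad\varphi_q(y)\triangleq\ln y+\frac1q\ln\Big(1+\frac qy\Big).
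\]

The argument of \(\varphi_q\) is either \(a\) or \(1+a-q\). Let \(\Gamma_q\) be the smaller of the two corresponding values, so that \(\Gamma_q\to\Gamma\) as \(q\to0\). The recursion gives

\[
z_k\le-\Gamma_q+\Gamma_q(1-q)^{k+K}.
\]

The last slot satisfies \(\ln(u_K/\delta_K)\le\ln(1/q)\).

Let \(K\to\infty\) with \(q\) fixed. Then \(T_K\to0\), \(T\) has a finite positive limit, and \(\sum_{k<K}T_k(1-q)^{k+K}\to0\) by dominated convergence. We can therefore fix \(q\), and then \(K\), so that every positive allocation satisfies

\[
\sum_kT_k\mathbb E\{\ln(u_k/\delta_k)\}\le-(\Gamma-\epsilon/3)T. \tag{17}
\]

*Step 2: the AWGN reward.* For any allocation \(u\) and any \(\beta>0\), the numbers \(u_k'=(u_k+T_k/\beta)/(1+T/\beta)\) form a positive allocation, and

\[
\ln(1+\beta u_k/T_k)=\ln(\beta u_k'/T_k)+\ln(1+T/\beta).
\]

Fix \(\beta\) with \(\ln(1+T/\beta)\le\epsilon/3\), and let \(\Lambda=\sum_kT_k\ln(1+\beta\delta_k/T_k)\). Applying (17) to \(u'\) yields

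\[
\sum_kT_k\mathbb E\{\ln(1+\beta u_k/T_k)\}\le\Lambda-(\Gamma-2\epsilon/3)T. \tag{18}
\]

*Step 3: random epochs.* For large \(N\), replace slot \(k\) by a block of \(\lfloor NT_k/\eta\rfloor\) epochs with total duration \(L_k\). Then \(\mathbb E\{L_k\}\le NT_k\) and \(n\eta\le NT\). Set \(B=A=e_1=N\beta\). Let \(\mu_j=qB\) at the arrivals that separate two blocks, and \(\mu_j=0\) at all others.

Run any policy under the two-point amounts. Let \(Bu_k\) be the energy it spends in block \(k\), averaged over \(\boldsymbol\ell\) with the amounts held fixed. Causality and the battery constraints survive this averaging, so \(u\) is an allocation. By Jensen's inequality, the information sent in block \(k\), averaged in the same way, is at most

\[
\mathbb E\{L_k\}\ln\Big(1+\frac{Bu_k}{\mathbb E\{L_k\}}\Big)\le NT_k\ln\Big(1+\frac{\beta u_k}{T_k}\Big),
\]

because \(L\ln(1+c/L)\) is non-decreasing in \(L\). By (18), \(V_1(B)\le N\Lambda-(\Gamma-2\epsilon/3)NT\).

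In the mean system, transmit with power \(\beta\delta_k/T_k\) during the first \(\min\{L_k,NT_k\}\) time units of block \(k\). This spends at most \(\delta_kB\). By induction block \(k\) starts with a charge of at least \(b_kB\), so the policy is feasible. By the law of large numbers, \(\mathbb E\{\min\{L_k,NT_k\}\}/N\to T_k\). Thus \(\bar G(1)\ge N\Lambda-\epsilon NT/3\) for large \(N\), and

\[
\bar G(1)-V_1(B)\ge(\Gamma-\epsilon)NT\ge(\Gamma-\epsilon)n\eta.\qquad\square
\]

### C. Remarks and discussion

The profile (1) is non-increasing in time [4, Cor. 1]. This remains true for the solution of the global problem.

**Corollary 1:** Outside a null set, \(p_j^*(t;e)\) is a non-increasing function of \(t\).

**Proof:** Let \(t<t'\) be points where (7) holds, with \(t'\) a Lebesgue point of \(p_j^*\) and \(p_j^*(t')>0\). If \(u\le t'<u'\), the residual energy at \(u'\) is strictly smaller than at \(u\). Concavity of \(U_j\) gives \(g(u)\le g(u')\) for \(F\)-almost all such \(u,u'\). Therefore

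\[
\frac{\lambda(t)}{S(t)}=\frac\nu{S(t)}+\mathbb E\{g(\ell)\mid\ell>t\}\le\frac{\lambda(t')}{S(t')},
\]

and \(p_j^*(t)\ge p_j^*(t')\). \(\square\)

The guarantee for policy (10) needs neither i.i.d. epochs nor a static channel.

**Corollary 2:** Let \(Z\) be a random environment that determines the epochs, the bounds \(\mu_j\), the reference profiles \(\bar p_j\) and channel gains \(h_j(t)\ge0\). Suppose that \(\mathbb E\{Y_j\mid Z,Y_1,\ldots,Y_{j-1}\}\ge\mu_j\). In either case of Theorem 2, policy (10) satisfies

\[
\mathbb E\{\ln(1+h_j(t)p_j(t))\mid Z\}\ge\ln(1+s\,h_j(t)\bar p_j(t)).
\]

**Proof:** The induction for (13) holds with \(Z\) in place of \(\boldsymbol\ell\), and \(\ln(1+\rho h\bar p)\) is convex and non-decreasing in \(\ln\rho\). \(\square\)

We finally turn to constant means. Say that \(F\) is *no more variable than exponential* if \(\mathbb E\{\psi(\ell)\}\ge\mathbb E\{\psi(\ell')\}\) for every concave \(\psi\), where \(\ell'\) is exponential with mean \(\eta\). Constant, Erlang and exponential epochs have this property. For \(\gamma>0\), define

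\[
R(\gamma)=v-1+\exp(-v),\quad\text{where } v>0 \text{ solves } \exp(v)-v-1=\gamma. \tag{19}
\]

**Corollary 3:** Let \(A=B<\infty\), \(\mu_j=qB\) for all \(j\) with \(q\in(0,1]\), and \(\gamma=qB/\eta\). The limit \(\Theta=\lim_{n\to\infty}V_1(e_1)/(n\eta)\) exists and is guaranteed by a time-invariant policy. If \(F\) is no more variable than exponential, then

\[
R(\gamma)\le\Theta\le\exp(q)R(\gamma), \tag{20}
\]

with \(\Theta=R(\gamma)\) for exponential epochs. For each such \(F\),

\[
\inf_{q,B}\frac{\Theta}{\ln(1+\gamma)}=\min_{v>0}\frac{v-1+\exp(-v)}{\ln(\exp(v)-v)}=0.6618\ldots \tag{21}
\]

**Proof:** Let \(\mathcal DW\) be the right side of (6) with \((1-q)W\) in place of \(U_j\). This is a contraction, in the supremum norm, on the concave, non-decreasing, 1-Lipschitz functions on \([0,B]\). Let \(W\) be its fixed point.

Starting (5)–(6) from \(V_{n+1}=W\) gives \(V_j=W+(n+1-j)qW(B)\), with a maximizer that does not depend on \(j\). The proof of Theorem 1 applies with this terminal reward, which changes the value of any policy by at most \(\sup|W|\). Hence \(\Theta=W(B)/\theta\), where \(\theta=\eta/q\), and the time-invariant policy guarantees it.

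Iterating \(\mathcal D\) from zero shows that

\[
W(B)=\sup\mathbb E\Big\{\sum_{j\ge1}(1-q)^{j-1}\int_0^{\ell_j}\ln(1+p_j)\,dt\Big\}, \tag{22}
\]

where the policies start with charge \(B\) and receive no more energy. Equivalently, (22) is the largest expected information sent before \(\tau_J\), where \(J\) is an independent geometric index with parameter \(q\).

For a single exponential epoch of mean \(\theta\) and energy \(B\), (1) gives

\[
p^\circ(t)=(\exp(v-t/\theta)-1)^+, \tag{23}
\]

with \(v\) as in (19). Its value is \(\theta R(\gamma)\).

For the upper bound, let \(u_j\) be the mean energy spent in epoch \(j\) by a policy in (22), so that \(\sum_ju_j\le B\). By Jensen's inequality, its value is at most \(\sum_j(1-q)^{j-1}\eta\ln(1+u_j/\eta)\). For \(t\in[(j-1)\eta,j\eta)\) we have \((1-q)^{j-1}\le\exp(q)\exp(-t/\theta)\). Comparing the step-wise profile of heights \(u_j/\eta\) with \(p^\circ\) gives \(W(B)\le\exp(q)\theta R(\gamma)\).

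For the lower bound, follow \(p^\circ\) from time zero and ignore the arrivals. This yields \(\mathbb E\{\Psi(\tau_J)\}\), where \(\Psi(t)=\int_0^t\ln(1+p^\circ)\) is concave. Given \(J\), replacing the epochs one at a time by exponential ones cannot increase this expectation. After the replacement \(\tau_J\) is exponential with mean \(\theta\), so \(W(B)\ge\theta R(\gamma)\).

For exponential epochs, mark each arrival independently with probability \(q\), so that \(\tau_J\) is the first marked arrival. The marked and unmarked arrivals are independent Poisson processes. Given the unmarked process, a policy follows a fixed profile of energy at most \(B\) until an independent exponential time of mean \(\theta\). Thus \(W(B)\le\theta R(\gamma)\).

Letting \(q\to0\) with \(\gamma\) fixed in (20) shows that the infimum in (21) is that of \(R(\gamma)/\ln(1+\gamma)\). This ratio is a running average of

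\[
\frac{dR}{d\ln(1+\gamma)}=1-v\exp(-v),
\]

which decreases for \(v<1\) and then increases to 1. The ratio therefore has a single minimum. Numerical evaluation places it at \(v\approx1.47\), with value 0.6618…. \(\square\)

For constant epochs, \(\Theta\) is the optimal throughput under i.i.d. two-point amounts, which is the worst-case throughput of the policy in [8]. Equation (21) thus gives the exact fraction of the AWGN capacity guaranteed by that policy.

## IV. NUMERICAL EXAMPLES

### A. Performance benchmarks

We use the setting of Corollary 3 with two-point amounts. The upper benchmark is the AWGN capacity \(\frac12\log_2(1+\gamma)\). The lower benchmark is the locally optimal policy (1), recomputed at every arrival.

### B. Case study: exponential epochs

The proof of Corollary 3 for exponential epochs applies to any initial charge. The worst-case optimal time-invariant policy is therefore (1) computed with the mean \(\eta/q\) instead of \(\eta\), and it has the same complexity as the policy of [4].

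Under (1) with mean \(\eta\), a full battery produces the profile \((\exp(w-t/\eta)-1)^+\), where \(\exp(w)-w-1=\gamma/q\). Recomputing it after an empty arrival simply continues it. Since refills occur at rate \(q/\eta\), the long-term rate, in the units of (4), is

\[
\frac q\eta\int_0^{\eta w}\exp(-qt/\eta)\Big(w-\frac t\eta\Big)dt=\frac{qw-1+\exp(-qw)}q\le\frac{qw^2}2. \tag{24}
\]

For fixed \(\gamma\) and \(q\to0\) we have \(w=O(\ln(1/q))\), so (24) tends to zero while \(\Theta=R(\gamma)\) stays constant. The gain over the local policy is therefore an unbounded factor. Table I evaluates (19) and (24).

**Table I.** Rates in bits per channel use for \(\gamma=10\).

| \(q\) | 1 | 0.5 | 0.1 | 0.01 | 0.001 |
|---|---|---|---|---|---|
| Local policy (1) | 1.215 | 1.149 | 0.675 | 0.169 | 0.031 |
| Worst-case optimal policy | 1.215 | 1.215 | 1.215 | 1.215 | 1.215 |
| AWGN capacity | 1.730 | 1.730 | 1.730 | 1.730 | 1.730 |

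## V. CONCLUSIONS

We considered a harvesting node with i.i.d. epochs and bounded amounts, described only by time-varying lower bounds on their conditional means. The worst-case optimal policy over any number of epochs was obtained, and it reduces to the profile of [4] for one epoch. With a finite battery that starts at least one third full, its loss with respect to the mean system is at most 4.807… dB, or 0.798… bit per channel use. These constants are exact for every epoch distribution, and they are already achieved by rescaling a policy of the mean system once per epoch. With a finite battery, constant means and epochs no more variable than exponential ones, the guaranteed long-term fraction of the AWGN capacity is exactly 0.6618….
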